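# Max-Min Fairness Transceiver Design with Two Antennas per Node: Sharp Approximation Threshold and ∃ℝ-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-stream linear transceiver design for maximizing the minimum signal to interference plus noise ratio (SINR) in a multi-user multi-input multi-output (MIMO) interference channel. The problem is known to be strongly NP-hard with two antennas per node. We determine how well it can be approximated, up to factors polynomial in the input length $L$. Let $\Lambda$ be the largest interference-free signal to noise ratio (SNR) of a user divided by the optimal minimum SINR. For at most two antennas per node, we give a randomized polynomial time algorithm with approximation ratio $L^{O(1)}\Lambda^2$. The exponent is optimal: for all constants $c,\delta>0$, the ratio $L^c\Lambda^{2-\delta}$ is NP-hard to achieve, even for real channels with two antennas per node and polynomially bounded integer entries. If a third antenna is allowed at the transmitters or at the receivers, no ratio $L^cf(\Lambda)$ is achievable in polynomial time unless P = NP. We also show that exact SINR feasibility with two antennas per node is complete for the existential theory of the reals, even for 0/1 channel matrices.

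**Index Terms**

Approximation algorithm, beamforming, existential theory of the reals, hardness of approximation, max-min fairness, MIMO interference channel.

## I. Introduction

Users who share a wireless medium limit one another's rates through interference. With several antennas at each node, they can reduce it by choosing their transmit and receive beamformers jointly. Max-min fairness asks for the choice that is best for the worst user.

This problem is solvable in polynomial time if all receivers, or all transmitters, have a single antenna [1], [2]. Liu, Dai, and Luo [3, Theorem 3.1] proved that checking an SINR target is strongly NP-hard with at least two antennas on one side of each link and at least three on the other. Razaviyayn, Hong, and Luo [4] proved NP-hardness of a covariance formulation with two antennas per node and complex channels. The strongest result known to us is due to Liu [5, Theorem 4]: the single-stream problem is strongly NP-hard with two antennas per node, for real as well as complex channels.

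These theorems concern exact optimization. They leave open how close to the optimum an efficient algorithm can come, and whether the decision problem belongs to NP. The algorithms of [3], [4] are only guaranteed to approach stationary points. Constant-factor inapproximability is known for a multi-carrier allocation problem with sufficiently many carriers [6]. For two antennas per node, however, there is a reason to expect a positive result, because the feasibility of exact interference alignment can then be decided in polynomial time [7].

This paper makes three contributions. Below, $\gamma^*$ is the optimal minimum SINR, $\rho$ is the largest interference-free SNR, $\Lambda=\rho/\gamma^*$, and $L$ is the input length.

First, we show that with two antennas per node it is NP-hard to approximate $\gamma^*$ within $L^c\Lambda^{2-\delta}$, or within $2^{L^{1-\delta}}$, for any constants $c>0$ and $0<\delta<1$ (Theorem 3.1). The reduction works where exact alignment is easy because power control can tolerate a path of strong interference links but not a cycle. The role of cycles in power control is familiar from the single-antenna theory [8].

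Second, we give a randomized polynomial time algorithm with ratio $L^{O(1)}\Lambda^2$ for all channels with at most two antennas per node (Theorem 4.1). The exponent $2$ is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No such guarantee survives a third antenna (Proposition 3.2). The algorithm builds on two earlier ideas. One is Papadimitriou's random walk for 2SAT [9]. The other is to propagate directions along a spanning tree and let each cycle select at most two of them, as is done for exact alignment in [7] and, in related form, for quantum 2SAT in [10]. We make these ideas work for inequalities whose tolerances may differ exponentially.

Third, we prove that exact SINR feasibility with at least two antennas per node is complete for $\exists\mathbb R$, the class of problems reducible to solving polynomial inequalities over the reals (Theorem 3.3). It is thus not in NP unless $\mathrm{NP}=\exists\mathbb R$.

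*Notation:* The transpose and conjugate transpose are $(\cdot)^T$ and $(\cdot)^\dagger$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(\cdot)$ for the spectral condition number. The $a$-th entry of $\mathbf v$ is $\mathbf v(a)$, and $\mathbf e_a$ is the $a$-th standard basis vector. For a polynomial $F$, $\|F\|$ is the largest modulus of a coefficient.

## II. Problem Formulation

There are $K$ users. User $k$ has $N_k$ transmit antennas, $M_k$ receive antennas, a power budget $P_k>0$, and noise power $\sigma_k^2>0$. The channel from transmitter $j$ to receiver $k$ is $\mathbf H_{kj}\in\mathbb C^{M_k\times N_j}$. With complex transmit beamformers $\mathbf v_k$ and receive beamformers $\mathbf u_k$,

$$\mathrm{SINR}_k=\frac{|\mathbf u_k^\dagger\mathbf H_{kk}\mathbf v_k|^2}{\sigma_k^2\|\mathbf u_k\|^2+\sum_{j\ne k}|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j|^2}.$$

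The design problem is

$$\gamma^*=\max_{\mathbf u,\mathbf v}\ \min_k\ \mathrm{SINR}_k\qquad\text{s.t.}\quad\|\mathbf u_k\|=1,\quad\|\mathbf v_k\|^2\le P_k\quad\text{for all }k.\tag{1}$$

The data have rational real and imaginary parts and total binary length $L$. Since the SINR does not depend on the scale of $\mathbf u_k$, an algorithm may return it unnormalized. We assume that all $\mathbf H_{kk}$ are nonzero, so that $\gamma^*>0$, and define

$$\rho=\max_k\frac{P_k\|\mathbf H_{kk}\|^2}{\sigma_k^2},\qquad\Lambda=\frac{\rho}{\gamma^*}\ge1.$$

When all users have the same SNR, $\Lambda$ is the loss that interference makes unavoidable. To *approximate* (1) *within* $\alpha$ is to compute a number in $[\gamma^*/\alpha,\gamma^*]$. Our hardness results apply to this task, while our algorithm also produces beamformers.

Adding antennas whose channel coefficients are all zero changes neither $\gamma^*$ nor $\rho$. Each hardness result therefore extends to larger fixed antenna numbers.

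## III. Computational Complexity Analysis

In the constructions below, a *link of gain $g$* from antenna $a$ of transmitter $j$ to antenna $b$ of receiver $k$ means that $\mathbf H_{kj}=g\,\mathbf e_b\mathbf e_a^T$. Unspecified cross channels are zero.

We first reduce from 3SAT with three distinct variables in each clause, which is NP-complete [11]. Each Boolean variable $x$ gets a *variable user*, whose antenna 1 stands for "true" and antenna 2 for "false", at both ends. The *falsifying antenna* of the literal $x$ is antenna 2 of this user, and that of $\bar x$ is antenna 1.

**Theorem 3.1:** *From a 3SAT formula and an integer $\lambda\ge4$, one can construct in polynomial time an instance of (1) with $M_k=N_k=2$, $P_k=\sigma_k=1$, channel entries in $\{0,1,\lambda,\lambda^2,\lambda^{11}\}$, and $\lambda^2\le\rho\le4\lambda^2$, such that*

$$\gamma^*\ge\tfrac12\ \text{ if the formula is satisfiable},\qquad\gamma^*<4\lambda^{-4}\ \text{ otherwise}.$$

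*Consequently, for any constants $c>0$ and $0<\delta<1$, it is NP-hard to approximate (1) with two antennas per node*

1. *within $L^c\Lambda^{2-\delta}$, even if the data are integers bounded by a polynomial in $K$;*
2. *within $2^{L^{1-\delta}}$.*

*Proof:* Each variable user has direct channel $\lambda\mathbf I$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce three *clause users*, indexed by $r\in\{1,2,3\}$ modulo 3, each with direct channel

$$\mathbf D=\begin{pmatrix}1&\lambda\\\lambda&\lambda\end{pmatrix}.$$

For each $r$, add three links:

- a link of gain $\lambda^2$ from antenna 1 of clause transmitter $r$ to antenna 1 of clause receiver $r+1$;
- a link of gain $\lambda^{11}$ from the falsifying transmit antenna of $\ell_r$ to antenna 2 of clause receiver $r$;
- a link of gain $\lambda^{11}$ from antenna 2 of clause transmitter $r+1$ to the falsifying receive antenna of $\ell_r$.

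No transmitter-receiver pair gets more than one link. Since $\|\mathbf D\|^2\le1+3\lambda^2$, we have $\lambda^2\le\rho\le4\lambda^2$.

Suppose that the formula has a satisfying assignment. Each variable user transmits at full power, and receives, on the antenna of its truth value. Consider a clause. By cyclic symmetry we may assume that $\ell_1$ is true. Set

$$(\mathbf u_1,\mathbf v_1)=(\mathbf e_2,\lambda^{-1}\mathbf e_1),\qquad(\mathbf u_2,\mathbf v_2)=(\mathbf e_1,\mathbf e_2),\qquad(\mathbf u_3,\mathbf v_3)=(\mathbf e_1,\mathbf e_1).$$

Every link of gain $\lambda^{11}$ has an unused antenna at one end. So do the links from clause transmitters 2 and 3 to clause receivers 3 and 1. The three clause users therefore have SINR values $1$, $\lambda^2/(1+\lambda^2)$, and $1$. The variable users have SINR $\lambda^2$. Hence $\gamma^*\ge1/2$.

Conversely, suppose that some design gives every user an SINR of at least $4\lambda^{-4}$. The signal power of user $k$ is at most $4\lambda^2\|\mathbf v_k\|^2$, so

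$$\|\mathbf v_k\|\ge\lambda^{-3},\qquad|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j|\le\lambda^3\quad(j\ne k).\tag{2}$$

A variable user satisfies $|\mathbf u^\dagger\mathbf v|\ge2\lambda^{-3}$. It thus has an antenna $a$ with $|\mathbf u(a)||\mathbf v(a)|\ge\lambda^{-3}$, and each of the two factors is at least $\lambda^{-3}$. Give the variable the truth value of such an antenna.

Assume that this assignment violates a clause. Applying (2) to the six links of gain $\lambda^{11}$ of that clause gives, for every $r$,

$$|\mathbf u_r(2)|\le\lambda^{-5},\qquad|\mathbf v_r(2)|\le\lambda^{-5}\le\lambda^{-2}\|\mathbf v_r\|.$$

It follows that

$$|\mathbf u_r^\dagger\mathbf D\mathbf v_r|\le(1+3/\lambda)\|\mathbf v_r\|,\qquad|\mathbf u_r^\dagger\mathbf H_{r,r-1}\mathbf v_{r-1}|\ge\lambda^2(1-\lambda^{-4})\|\mathbf v_{r-1}\|.$$

Choose $r$ with the smallest $\|\mathbf v_r\|$. Since $\lambda\ge4$,

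$$\mathrm{SINR}_r\le\frac{(1+3/\lambda)^2}{\lambda^4(1-\lambda^{-4})^2}<4\lambda^{-4},$$

a contradiction. The assignment therefore satisfies the formula.

For the consequences, note that $L=O(K^2\log\lambda)$ and that satisfiable formulas give $\Lambda\le8\lambda^2$. On these, an approximation within $L^c\Lambda^{2-\delta}$ returns at least $\lambda^{2\delta-4}/(128L^c)$. This exceeds $4\lambda^{-4}$ when $\lambda=K^d$ for a sufficiently large constant $d$, which proves claim 1. For claim 2, take $\lambda=2^{K^d}$ with an integer $d>2/\delta$. Then $L^{1-\delta}=o(K^d)$, while the gap between the two cases is at least $\lambda^4/8$. ∎

With one more antenna, the gap can be made large while $\Lambda$ stays bounded on satisfiable formulas. The construction is essentially that of [3] with a larger cross gain. We include it for comparison.

**Proposition 3.2:** *Let $(M_k,N_k)=(3,2)$ for all $k$, or $(M_k,N_k)=(2,3)$ for all $k$. For every constant $c$ and every nondecreasing function $f\ge1$, it is NP-hard to approximate (1) within $L^cf(\Lambda)$.*

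*Proof:* Set $P_k=\sigma_k=1$, and give each variable user the direct channel $\mathbf I_2$, padded with zeros. In the first case, each clause has one user with direct channel $(1,1,1)^T\mathbf e_1^T$. A link of gain $\lambda$ joins the falsifying transmit antenna of its $r$-th literal to its $r$-th receive antenna. In the second case, transpose the direct channels and reverse all links. In both cases $\rho=3$.

Given a satisfying assignment, let each clause user select the antenna of a true literal. Then all SINR values equal 1, so $\gamma^*\ge1$ and $\Lambda\le3$.

Now let the formula be unsatisfiable, and take an optimal design. Each variable user has an antenna whose transmit and receive coefficients both have modulus at least $\sqrt{\gamma^*}/2$. These antennas define an assignment, which violates some clause. On its three-antenna side, that clause user has a coefficient of modulus at least $\sqrt{\gamma^*}/3$. Some interference amplitude is thus at least $\lambda\gamma^*/6$. Hence $\gamma^*(\lambda\gamma^*/6)^2\le3$, which gives $\gamma^*\le5\lambda^{-2/3}$. Taking $\lambda=K^d$ for a large constant $d$ completes the proof. ∎

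We turn to exact feasibility. An instance of ETR-INV is a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$. Deciding whether it has a solution with all variables in $[1/2,2]$ is $\exists\mathbb R$-complete [12].

**Theorem 3.3:** *For any fixed antenna numbers $M_k=M\ge2$ and $N_k=N\ge2$, deciding whether $\gamma^*\ge1$ is $\exists\mathbb R$-complete. This holds even if all channel entries are 0 or 1 and all $P_k$ and $\sigma_k^2$ come from a fixed finite set.*

*Proof:* The conditions $\mathrm{SINR}_k\ge1$ and the constraints of (1) are polynomial in the real and imaginary parts of the beamformers. The problem thus belongs to $\exists\mathbb R$. For hardness, we reduce from ETR-INV with $M=N=2$. All links have gain 1.

*Variables.* Each variable gets a user with direct channel $\mathbf I$, $P=\sigma^2=2$, and no incoming links. It can reach SINR 1 exactly when $\|\mathbf v\|^2=2$. Its two antenna powers are then $x=|\mathbf v(1)|^2$ and $\tilde x=|\mathbf v(2)|^2=2-x$.

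*Linear constraints.* Let $w_1,\dots,w_r$ be antenna powers of distinct transmitters. Add a user with direct channel $\mathbf e_1\mathbf e_1^T$, $\sigma^2=1$, and $P=b+1$, and link those antennas to its first receive antenna. This user causes no interference. It can reach SINR 1 exactly when $w_1+\dots+w_r\le b$. Such users impose

- $x\ge1/2$, through $\tilde x\le3/2$;
- $x=1$, through $x\le1$ and $\tilde x\le1$;
- $x+y=z$, through $x+y+\tilde z\le2$ and $z+\tilde x+\tilde y\le4$;
- $x=y$, through $x+\tilde y\le2$ and $y+\tilde x\le2$.

The last item lets us copy variables, so we may assume that the variables in each equation are distinct.

*The inequality $xy\le1$.* Add a user with direct channel $(1,1)^T\mathbf e_1^T$ and $P=\sigma^2=1$, which causes no interference. Link the antennas carrying $x$ and $y$ to its first and second receive antennas, respectively. By the Cauchy–Schwarz inequality, its best SINR is

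$$\frac1{1+x}+\frac1{1+y}.$$

This is at least 1 exactly when $xy\le1$.

*The inequality $xy\ge1$.* Add a user with direct channel $\mathbf e_1(1,1)$, $\sigma^2=2$, and $P=4$. Link the antennas carrying $x$ and $y$ to its first receive antenna. Two linear constraints impose $|\mathbf v(1)|^2+\tilde x\le2$ and $|\mathbf v(2)|^2+\tilde y\le2$ on its transmit beamformer, and it interferes with no other users. Its best SINR under these constraints is

$$\frac{(\sqrt x+\sqrt y)^2}{2+x+y},$$

attained with power $x+y\le4$. This is at least 1 exactly when $xy\ge1$.

Thus all users can reach SINR 1 if and only if the ETR-INV instance is solvable. The construction takes polynomial time. ∎

## IV. Random Walk Approximation Algorithm

The next theorem matches claim 1 of Theorem 3.1.

**Theorem 4.1:** *There are an absolute constant $c_0$ and a randomized polynomial time algorithm with the following property. For every instance of (1) with $M_k,N_k\le2$, it returns, with probability at least $1/2$, a feasible design satisfying*

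$$\min_k\mathrm{SINR}_k\ \ge\ \frac{\gamma^*}{L^{c_0}\Lambda^2}=\frac{(\gamma^*)^3}{L^{c_0}\rho^2}.$$

### A. Reduction to Bilinear Inequalities

A *bilinear system* has $n\ge2$ unknown nonzero vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb C^2$ and at most one constraint for each pair of distinct indices. A constraint $e=(i,j)$ has a rational complex matrix $\mathbf C_e$ and is of one of two kinds:

$$\text{upper: }\ |\mathbf x_i^T\mathbf C_e\mathbf x_j|\le\|\mathbf x_i\|\|\mathbf x_j\|,\qquad\text{lower: }\ |\mathbf x_i^T\mathbf C_e\mathbf x_j|\ge\|\mathbf x_i\|\|\mathbf x_j\|.$$

Reversing the order of $i$ and $j$ transposes $\mathbf C_e$. Let $G\ge2$ be an integer upper bound on all $\|\mathbf C_e\|$. A *$Q$-solution* consists of nonzero vectors that satisfy the constraints after the right sides are multiplied by $Q$ in upper constraints and divided by $Q$ in lower constraints.

**Lemma 4.2:** *There is a randomized polynomial time algorithm that, given a feasible bilinear system, finds a $Q$-solution with probability at least $1/4$, where $Q=(n\log G)^{O(1)}$.*

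The algorithm is described in Section IV-B and analyzed in Appendix A.

*Proof of Theorem 4.1:* Pad all nodes to two antennas. Let $\bar\rho=\max_kP_k\|\mathbf H_{kk}\|_F^2/\sigma_k^2$, a rational number in $[\rho,2\rho]$. For unit vectors $\mathbf u_k$ and $\mathbf d_j$, write

$$g_{kj}=P_j|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf d_j|^2/\sigma_k^2.$$

Let $s$ be the least nonnegative integer for which $\gamma=2^{-s}\bar\rho$ is at most $\gamma^*$. Then $\gamma>\gamma^*/2$ and $2^s\le4\Lambda$. Using one nonzero entry of each direct channel at full power shows that $\gamma^*\ge2^{-O(L)}$. Hence $s=O(L)$, and we can try every candidate value of $s$.

Write an optimal design as $\mathbf v_k=\sqrt{p_kP_k}\,\mathbf d_k$ with $0<p_k\le1$. Then

$$\bar\rho\,p_k\ \ge\ p_kg_{kk}\ \ge\ \gamma\Big(1+\sum_{j\ne k}p_jg_{kj}\Big).$$

This gives $p_k\ge2^{-s}$ and $p_jg_{kj}\le2^s$ for $j\ne k$. The directions therefore satisfy

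$$g_{kk}\ge\gamma,\qquad g_{kj}\le4^s\quad(j\ne k).\tag{3}$$

Conditions (3) form a bilinear system in the $2K$ vectors $\bar{\mathbf u}_k$ and $\mathbf d_k$, where the bar denotes conjugation. Each constraint matrix is a positive multiple of a channel matrix. Round each multiplier to a power of two in the direction that relaxes the constraint. The resulting system is rational and feasible, and has $\log G=O(L)$.

Three runs of the algorithm of Lemma 4.2 find a $Q$-solution with probability at least $1/2$. Its directions satisfy $g_{kk}\ge\gamma/(4Q^2)$ and $g_{kj}\le4Q^24^s$. Scale each transmit vector by a power of two so that its power lies in $[P_k/4,P_k]$. Then

$$\mathrm{SINR}_k\ge\frac{\gamma}{64KQ^44^s}\ge\frac{\gamma^*}{2048KQ^4\Lambda^2}.$$

Return the best design found over all candidate values of $s$. ∎

The two theorems give a threshold at the SNR exponent $2/3$. If $\gamma^*\ge\rho^d$, Theorem 4.1 attains $\rho^{3d-2}/L^{c_0}$, and the exponent is positive for $d>2/3$. On the other hand, multiplying the direct channels in Theorem 3.1 by $\lambda^2$ shows that it is NP-hard to distinguish $\gamma^*\ge\rho^{2/3}/6$ from $\gamma^*<4$.

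It is necessary to define $\Lambda$ through the largest SNR. If an isolated user with SNR $1/2$ is added in Theorem 3.1, the gap remains, although $\gamma^*$ equals the smallest SNR for every satisfiable formula.

### B. Random Walk for Bilinear Systems

Set

$$R=n\lceil\log_2(8G)\rceil,\qquad T=10^5n^2R,\qquad\epsilon=\frac{10}T,\qquad\mu=1+\frac1{4n}.$$

The algorithm maintains invertible $2\times2$ matrices $\mathbf S_i$ with $1/2\le\|\mathbf S_i\|\le1$, which serve as coordinate systems for the unknowns. For a unit vector $\mathbf a$, the *move* $(i,\mathbf a)$ is

$$\mathbf S_i\leftarrow\mathbf S_i\big(\mathbf I-(1-\mu^{-1})\mathbf a\mathbf a^\dagger\big).\tag{4}$$

After a move, the matrix is rescaled and rounded to a rational matrix with norm in $[1/2,1]$. The rounding is accurate enough that the result is a scalar multiple of the exact matrix times $\mathbf I+\mathbf Z$, with $\|\mathbf Z\|\le\epsilon/10$.

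A *random step* with two given moves performs one of them, each with probability $1/2$, and returns to S2. The algorithm stops with failure after $10^4n^2R^2$ random steps.

**S1. Initialization:** Set $\mathbf S_i=\mathbf I$ for all $i$.

**S2. Unbalanced constraints:** For each constraint $e=(i,j)$, let $\mathbf A_e=\mathbf S_i^T\mathbf C_e\mathbf S_j$, with singular values $s_1\ge s_2$. Call an upper constraint *active* if $s_1>T$. If an active constraint has $s_2\le\mu^{-2}s_1$, write its singular value decomposition as

$$\boldsymbol\xi^T\mathbf A_e\boldsymbol\xi'=s_1(\mathbf a^\dagger\boldsymbol\xi)(\mathbf b^\dagger\boldsymbol\xi')+s_2(\mathbf a_\perp^\dagger\boldsymbol\xi)(\mathbf b_\perp^\dagger\boldsymbol\xi'),\tag{5}$$

and take a random step with $(i,\mathbf a)$ and $(j,\mathbf b)$.

**S3. Spanning forest:** Give each active constraint the weight $t_e$, the power of two with $1\le t_e\|\mathbf A_e\|<2$. Compute a minimum spanning forest of the graph of active constraints on $\{1,\dots,n\}$, and root each tree. Let $\mathbf y=(\mathbf y_1,\dots,\mathbf y_n)$ be variables in $\mathbb C^2$. At a root $i$, set $\mathbf W_i=\mathbf I$ and $\mathbf z_i(\mathbf y)=\mathbf y_i$. For a forest edge $e$ from parent $i$ to child $j$, set

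$$\mathbf W_j\propto\mathbf A_e^{-1}\mathbf W_i^{-T}\mathbf J,\qquad\mathbf z_j(\mathbf y)=\mathbf z_i(\mathbf y)+t_e\mathbf y_j,\qquad\mathbf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$

where a power of two is used to make $1/2\le\|\mathbf W_j\|\le1$. For all indices and all constraints, define

$$\mathbf x_i(\mathbf y)=\mathbf S_i\mathbf W_i\mathbf z_i(\mathbf y),\qquad F_e(\mathbf y)=\mathbf x_i(\mathbf y)^T\mathbf C_e\mathbf x_j(\mathbf y).$$

**S4. Inconsistent cycles:** For each active $e=(i,j)$, factor the binary quadratic form

$$\boldsymbol\xi^T\mathbf A_e\mathbf W_j\mathbf W_i^{-1}\boldsymbol\xi=m_e(\mathbf a^\dagger\boldsymbol\xi)(\mathbf b^\dagger\boldsymbol\xi),$$

with $m_e\ge0$ and unit vectors $\mathbf a,\mathbf b$. If $m_e>T$ for some $e$, take a random step with $(i,\mathbf a)$ and $(i,\mathbf b)$.

**S5. Weak lower constraints:** If a lower constraint $e=(i,j)$ has $\|F_e\|<T^{-2}$, take a random step with $(i,\mathbf a)$ and $(j,\mathbf b)$. Here $\mathbf a$ and $\mathbf b$ are top right singular vectors of $\mathbf S_i$ and $\mathbf S_j$.

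**S6. Output:** Let $\tau=1/(16n^2)$. Draw the $2n$ coordinates of $\mathbf y$ independently and uniformly from $\{\tau,2\tau,\dots,1/2\}$. Return the vectors $\mathbf x_i(\mathbf y)$.

## V. Conclusion

With two antennas per node, the best polynomial time approximation ratio for single-stream max-min SINR design is $\Lambda^2$, up to factors polynomial in the input length. The algorithm is randomized, and its optimality assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A third antenna on either side makes every guarantee of the form $L^cf(\Lambda)$ NP-hard, and the exact decision problem is $\exists\mathbb R$-complete already with two.

The polynomial factor in our guarantee is large, and we make no claim about practical performance. Reducing this factor and removing the randomization remain open.

## Appendix A: Proof of Lemma 4.2

We show that the matrices $\mathbf S_i$ stay well conditioned, that every random step makes progress relative to a fixed solution, and that S6 succeeds once it is reached. Put $\eta=\ln\mu$, so that $1/(5n)\le\eta\le1/(4n)\le1/8$.

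### 1) Conditioning and running time

Let

$$\chi(\mathbf S)=\|\mathbf S\|_F^2/|\det\mathbf S|=\kappa(\mathbf S)+1/\kappa(\mathbf S).$$

We claim that $\chi(\mathbf S_i)\le8G$ at all times. The exact move $(i,\mathbf a)$ multiplies $\chi(\mathbf S_i)$ by

$$r/\mu+(1-r)\mu,\qquad r=\|\mathbf S_i\mathbf a\|^2/\|\mathbf S_i\|_F^2.\tag{6}$$

Rounding multiplies it by at most $e^\epsilon$. If $\chi(\mathbf S_i)\le5G$ before the move, the claim therefore holds afterwards.

Otherwise $\kappa=\kappa(\mathbf S_i)\ge4G\ge8$. Let $\mathbf f$ be a bottom right singular vector of $\mathbf S_i$. For every constraint $e=(i,j)$ we have $\|\mathbf f^T\mathbf A_e\|\le G/\kappa\le1/4$. Consider the three sources of a move at $i$.

- In S2, (5) gives $s_1|\mathbf a^\dagger\mathbf f|\le1/4$, so $|\mathbf a^\dagger\mathbf f|\le1/4$. The other endpoint of a constraint is treated symmetrically.
- In S4, the active constraint would have $s_2>T/\mu^2>1$, contradicting $s_2\le\|\mathbf f^T\mathbf A_e\|$. This case cannot occur.
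- In S5, $\mathbf a^\dagger\mathbf f=0$.

Thus $r\ge\frac{15}{16}\cdot\frac{64}{65}>\frac23$, and the factor (6) is at most $\cosh\eta-\frac13\sinh\eta\le1-\eta/5$. Since $\epsilon<\eta/5$, the move decreases $\chi(\mathbf S_i)$ even after rounding. This proves the claim.

It follows that $O(\log(GT))$ bits per entry of $\mathbf S_i$ suffice for the required rounding. Each $\mathbf W_i$ is obtained by $O(n)$ rational matrix operations. The singular values, singular vectors, and factors in S2, S4, and S5 are algebraic of bounded degree, and come from rational data of polynomial length. They can be compared exactly, and approximated to the required precision, in polynomial time. The algorithm therefore runs in polynomial time on every input.

### 2) Properties of the forest

Whenever S3 is reached, all active constraints have $\kappa(\mathbf A_e)<\mu^2$. Hence $\kappa(\mathbf W_i)\le\mu^{2n}<2$, and the singular values of $\mathbf W_i$ lie in $[1/4,1]$. Put $\mathbf B_e=\mathbf W_i^T\mathbf A_e\mathbf W_j$, so that $F_e=\mathbf z_i^T\mathbf B_e\mathbf z_j$.

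Let $e=(i,j)$ be active. Then $\|\mathbf B_e\|\le2/t_e$. Because the forest has minimum weight, every edge on its path from $i$ to $j$ has weight at most $t_e$. Therefore $\|\mathbf z_i-\mathbf z_j\|\le nt_e\max_l\|\mathbf y_l\|$, and

$$\big|F_e(\mathbf y)-\mathbf z_i^T\mathbf B_e\mathbf z_i\big|\le2n\|\mathbf z_i\|\max_l\|\mathbf y_l\|.\tag{7}$$

Fix a solution $\mathbf x_1^*,\dots,\mathbf x_n^*$ of unit vectors for the rest of the proof. Define the unit vectors

$$\boldsymbol\xi_i=\frac{\mathbf S_i^{-1}\mathbf x_i^*}{\|\mathbf S_i^{-1}\mathbf x_i^*\|},\qquad\mathbf z_i^*=\frac{\mathbf W_i^{-1}\boldsymbol\xi_i}{\|\mathbf W_i^{-1}\boldsymbol\xi_i\|}.$$

Then $\mathbf W_i\mathbf z_i^*=\nu_i\boldsymbol\xi_i$ with $1/4\le\nu_i\le1$. Every upper constraint gives

$$|\boldsymbol\xi_i^T\mathbf A_e\boldsymbol\xi_j|\le1,\qquad|\mathbf z_i^{*T}\mathbf B_e\mathbf z_j^*|\le1.\tag{8}$$

On a forest edge, $\mathbf B_e=\alpha\mathbf J$ with $|\alpha|\ge\|\mathbf A_e\|/16\ge1/(16t_e)$. By (8), $|\det(\mathbf z_i^*,\mathbf z_j^*)|\le16t_e$.

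Any two unit vectors in $\mathbb C^2$ satisfy $\|\mathbf z-\mathbf z'\|\le\sqrt2\,|\det(\mathbf z,\mathbf z')|$ after a change of phase that makes $\mathbf z^\dagger\mathbf z'\ge0$. The phases of the $\mathbf x_i^*$ affect no constraint and none of the moduli used below. Choosing them from the roots downwards, we obtain $\mathbf y^*$ with

$$\mathbf z_i(\mathbf y^*)=\mathbf z_i^*,\qquad\|\mathbf y_i^*\|\le23\qquad\text{for all }i.\tag{9}$$

### 3) An inequality shared by all random steps

For a random step with moves $(i,\mathbf a)$ and $(j,\mathbf b)$, possibly with $i=j$, put

$$p=|\mathbf a^\dagger\boldsymbol\xi_i|^2,\qquad q=|\mathbf b^\dagger\boldsymbol\xi_j|^2,\qquad w=(1-p)(1-q).$$

We claim that

$$pq\le\mu^{-4}w+\epsilon.\tag{10}$$

In S2, (5) and (8) give $\sqrt{pq}\le\mu^{-2}\sqrt w+1/T$. Squaring proves (10), since $3/T\le\epsilon$.

In S4, (7)–(9) give $|\mathbf z_i^{*T}\mathbf B_e\mathbf z_i^*|\le1+46n\le47n$. The left side equals $\nu_i^2m_e\sqrt{pq}$. Hence $pq\le(752n/T)^2\le\epsilon$.

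In S5, the vector $\mathbf x_i(\mathbf y^*)=\nu_i\mathbf S_i\boldsymbol\xi_i$ is a multiple of $\mathbf x_i^*$ with norm at least $\sqrt p/8$. Likewise $\|\mathbf x_j(\mathbf y^*)\|\ge\sqrt q/8$. The form $F_e$ has at most $4n^2$ monomials. The lower constraint and (9) thus give

$$\sqrt{pq}/64\le|F_e(\mathbf y^*)|\le4n^2\cdot23^2\,T^{-2}.$$

Since $T\ge8\cdot10^5n^2$, this yields $pq\le T^{-2}\le\epsilon$.

### 4) The number of random steps

Consider the potential

$$\Phi=\sum_i\ln\big(|\det\mathbf S_i|\,\|\mathbf S_i^{-1}\mathbf x_i^*\|^2\big).$$

It is initially zero and is invariant under rescaling of the $\mathbf S_i$. The $i$-th term has absolute value at most $\ln\kappa(\mathbf S_i)$, so part 1 gives $|\Phi|\le R$.

By (4), the two exact moves change $\Phi$ by $h(p)$ and $h(q)$, respectively, where

$$h(p)=\ln\big(\mu p+(1-p)/\mu\big)\in[-\eta,\eta].$$

Rounding changes $\Phi$ by at most $\epsilon$ more. Expanding the product and applying (10), we get

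$$e^{h(p)+h(q)}=1+(\mu^2-1)pq-(1-\mu^{-2})w\le1-(1-\mu^{-2})^2w+\epsilon.$$

Since $1-\mu^{-2}\ge\eta$,

$$h(p)+h(q)\le-\eta^2w+\epsilon.\tag{11}$$

Let $Y=2R-\Phi\in[R,3R]$, and let $Y'$ be its value after the step. Conditionally on the current state, (11) gives

$$\begin{aligned}\mathbb E[Y'^2]-Y^2&\ge-Y\big(h(p)+h(q)\big)+\tfrac12\big(h(p)^2+h(q)^2\big)-8R\epsilon\\&\ge\eta^2w+\tfrac12\big(h(p)^2+h(q)^2\big)-11R\epsilon.\end{aligned}$$

If $w\ge1/16$, the first term is at least $\eta^2/16$. Otherwise one of $p,q$, say $p$, exceeds $3/4$. Concavity of the logarithm then gives $h(p)\ge\eta(2p-1)\ge\eta/2$, so the second term is at least $\eta^2/8$. In both cases,

$$\mathbb E[Y'^2]-Y^2\ge\frac{\eta^2}{16}-11R\epsilon\ge\frac1{1000n^2}.$$

The quantity $Y^2$ starts at $4R^2$ and never exceeds $9R^2$. Summing over the steps shows that their expected number is at most $5000n^2R^2$. By Markov's inequality, the algorithm reaches S6 with probability at least $1/2$.

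### 5) Quality of the output

In S6 we have $\|\mathbf y_l\|\le1$ for all $l$. Since $t_e<2/T$, it follows that $\|\mathbf x_i\|\le\|\mathbf z_i\|\le2$. An inactive upper constraint has $|F_e(\mathbf y)|\le4T$. For an active one, $m_e\le T$ and (7) give

$$|F_e(\mathbf y)|\le4T+4n\le5T.\tag{12}$$

It remains to bound the lower constraints and the norms $\|\mathbf x_i\|$ from below. Consider a univariate polynomial of degree at most two with a coefficient of modulus at least $m$. Its modulus is at least $m\tau^2/3$ at all but at most two points of the grid in S6. Indeed, the Lagrange basis polynomials of any three grid points have coefficients of modulus at most $\tau^{-2}$. Three smaller values would therefore force every coefficient to have modulus less than $m$.

Now let $F$ be a linear or quadratic form in the coordinates of $\mathbf y$, and take a monomial with the largest coefficient. If it involves one variable, apply the preceding fact to that variable. If it involves two, view $F$ as a polynomial in the first. Apply the fact to its linear coefficient as a function of the second, and then to $F$ itself. The grid has $8n^2$ points, so in either case

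$$\Pr\big[|F(\mathbf y)|<\theta\|F\|\big]\le\frac1{2n^2},\qquad\theta=\tau^4/9.\tag{13}$$

Each lower constraint has $\|F_e\|\ge T^{-2}$. In $\mathbf x_i(\mathbf y)$, the variable at the root of the tree containing $i$ has coefficient matrix $\mathbf S_i\mathbf W_i$, whose norm is at least $1/8$. Some coordinate of $\mathbf x_i(\mathbf y)$ thus has a coefficient of modulus at least $1/16$. Apply (13) to these $n$ coordinates and to the lower constraints, at most $n^2$ forms in total. With probability at least $1/2$,

$$|F_e(\mathbf y)|\ge\theta T^{-2}\ \text{ for every lower constraint},\qquad\theta/16\le\|\mathbf x_i(\mathbf y)\|\le2\ \text{ for every }i.$$

Together with (12), this shows that the output is a $Q$-solution for $Q=1280T^2/\theta^2=(n\log G)^{O(1)}$. The overall success probability is at least $1/4$. ∎
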